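# Pair-Wise Distances at Constant Stretch: Polynomial Overhead in Communication and, Assuming Sparse Triangle Detection Is Hard, in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistances among a set of terminals can be approximated in nearly linear time, and with nearly linear communication per site. We ask whether the same is true of shortest-path distances when the terminals are few and a large constant stretch $\alpha$ is allowed. We give a negative answer, conditionally for time and unconditionally for communication.

Assume that triangle detection in sparse graphs cannot be made polynomially faster than enumerating all two-edge paths. We prove that for every constant $0<\delta\le1$, approximating the distances of $m^{\delta}$ given pairs in an $m$-edge graph then takes time $m^{1+\Omega(\delta/(\alpha^2\log\alpha))}$. Under this assumption, every constant-stretch distance oracle with $m^{1+o(1)}$ preprocessing time therefore has query time $m^{1-o(1)}$, which breadth-first search attains. Earlier lower bounds stopped at query time $m^{O(1/\alpha)}$.

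In the message passing model with $s$ sites and duplicated edges, we prove that pair-wise spanners of $n$-vertex graphs cost $\Omega(sn\tau^{1/(12\alpha^2)})$ bits, where $\tau$ is the size of a smallest hitting set of the pairs. For few pairs, we complement both bounds with algorithms whose overhead has exponent $O(1/(\alpha\log\alpha))$.

## 1. Introduction

Vertex sparsifiers and pair-wise spanners compress a graph while keeping the relations among a few chosen vertices. Let $G(V,E)$ be an undirected, unweighted graph with $n$ vertices and $m$ edges. A *spectral vertex sparsifier* on terminals $T\subseteq V$ approximates the effective resistances between the terminals. For constant accuracy it can be computed in nearly linear time, whatever the size of $T$ (Durfee et al., 2017).

For shortest paths, call a number in $[\mathrm{dist}_G(u,v),\,\alpha\cdot\mathrm{dist}_G(u,v)]$ an *$\alpha$-estimate* for the pair $(u,v)$. Given a set $P$ of pairs of distinct vertices, a *$P$-pairwise spanner of stretch $\alpha$* is a subgraph whose distances are $\alpha$-estimates for all pairs in $P$. A *distance oracle* of stretch $\alpha$ preprocesses $G$ and then returns an $\alpha$-estimate for any queried pair.

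Zhu et al. (2021) studied resistances and distances side by side in the *message passing* model. Here the edges are spread over $s$ sites, with or without duplication, and each site talks to a coordinator. Without duplication, they build a spectral vertex sparsifier with $\tilde O(s|T\cup B|)$ bits, where the *boundary* $B$ consists of the vertices that have edges at two sites. Their pair-wise spanners have additive stretch and cost $\tilde O(sn\tau)$ bits, where $\tau=\tau(P)$ is the least number of vertices that meet every pair of $P$. Thus distances pay an overhead for the terminals that resistances do not pay.

Stretch $2h-1$ reduces this overhead to about $\tau^{1/h}$ (Roditty et al., 2005). To our knowledge, it was open whether some constant stretch removes it altogether when the terminals are few, say $m^{0.001}$ of them. Bounds on spanner size do not decide this, since the estimates form a tiny output. The known time lower bounds for large stretch do not decide it either, since they use almost $m$ pairs.

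Our time bound uses the following assumption.

**Sparse Triangle Hypothesis.** *There is a constant $0<\gamma\le1/2$ such that, for every $\epsilon>0$, no randomized algorithm detects a triangle in $n$-vertex graphs of maximum degree at most $n^\gamma$ in time $O(n^{1+2\gamma-\epsilon})$.*

Abboud et al. (2022) use the case $\gamma=1/2$, which is not known to fail even if matrices can be multiplied in quadratic time. Any one value of $\gamma$ suffices for us.

*Table 1.* Bounds for a sufficiently large constant stretch $\alpha$, omitting logarithmic factors. The first two lower bounds assume the Sparse Triangle Hypothesis.

| Task | Lower bound | Upper bound |
|---|---|---|
| Time for $k=m^\delta$ pairs, $0<\delta\le1/3$ | $m\,k^{\Omega(1/(\alpha^2\log\alpha))}$ | $m\,k^{O(1/(\alpha\log\alpha))}$ |
| Preprocessing for query time $m^q$, $2/3\le q<1$ | $m^{1+\Omega((1-q)/(\alpha^2\log\alpha))}$ | $m^{1+O((1-q)/(\alpha\log\alpha))}$ |
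| Bits with duplication, $\tau\le\sqrt n$ | $sn\,\tau^{\Omega(1/\alpha^2)}$ | $sn\,\tau^{O(1/(\alpha\log\alpha))}$ |
| Bits without duplication, $\tau\le\sqrt n$, $s\le n$ | $n(s+\tau^{\Omega(1/\alpha^2)})$ | $n(s+\tau^{O(1/(\alpha\log\alpha))})$ |

**Our Contributions.** (1) Our main result is that, under the hypothesis, any polynomial number of pairs forces superlinear time at every constant stretch.

**Theorem 1 (Time).** *Assume the Sparse Triangle Hypothesis. There is $c_0>0$, depending only on $\gamma$, such that the following holds for every fixed integer $\alpha\ge2$ and fixed $0<\delta\le1$. No randomized algorithm computes $\alpha$-estimates for at most $m^\delta$ given pairs of an $m$-edge graph in time $O(m^{1+c_0\delta/(\alpha^2\log\alpha)})$. This holds even for connected graphs with $m=O(n)$.*

An oracle with query time $O(m^q)$ answers $m^{1-q}$ queries in linear time. Taking $\delta=1-q$ gives the next statement.

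**Corollary 1 (Distance Oracles).** *Assume the Sparse Triangle Hypothesis, and fix an integer $\alpha\ge2$. If an oracle of stretch $\alpha$ has preprocessing time $O(m^{1+p})$ and query time $O(m^q)$ with $0\le q<1$, then*
$$p\ge\frac{c_0(1-q)}{\alpha^2\log\alpha}.$$
*In particular, no constant-stretch oracle has both $m^{1+o(1)}$ preprocessing time and $m^{1-\Omega(1)}$ query time.*

The last statement is tight, because a breadth-first search answers a query exactly in $O(m)$ time.

(2) For communication we need no assumption, and the bound holds for each individual set of pairs.

**Theorem 2 (Communication).** *Fix an integer $\alpha\ge2$, and let $s\ge2$. For every nonempty $P$, a randomized protocol that outputs $\alpha$-estimates for $P$, or a $P$-pairwise spanner of stretch $\alpha$, needs $\Omega(sn\tau^{1/(12\alpha^2)})$ bits with duplication. If $s\le n$, it needs $\Omega(n(s+\tau^{1/(12\alpha^2)}))$ bits without duplication. The hidden constants depend on $\alpha$.*

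(3) We give algorithms whose costs have the same form as the lower bounds.

**Theorem 3 (Algorithms).** *Fix an integer $a\ge2$ and let $\beta=1/(a\ln a)$. The following hold with high probability (w.h.p.).*

*(a) For $k$ given pairs, $(6a+1)$-estimates can be computed in time $\tilde O(mk^{2\beta}+k^3)$.*

*(b) For $2/3\le q<1$, there is an oracle of stretch $12a+3$ with preprocessing time $\tilde O(m^{1+2\beta(1-q)})$ and query time $\tilde O(m^q)$.*

*(c) If $\tau\le\sqrt n$, a $P$-pairwise spanner of stretch $6a+1$ can be built with $\tilde O(sn\tau^\beta)$ bits. Without duplication, stretch $30a+5$ can be achieved with $\tilde O(n(s+\tau^\beta))$ bits.*

Zhu et al. (2021) asked whether pair-wise spanners are cheaper without duplication. For large constant multiplicative stretch and $\tau\le\sqrt n$, Theorems 2 and 3 show that they are: the costs of the sites and of the terminals add instead of multiplying. We do not determine how the exponents depend on $\alpha$.

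**Related Work.** Thorup & Zwick (2005) gave oracles of stretch $2h-1$ with preprocessing time $\tilde O(mn^{1/h})$. Slower queries allow less space (Agarwal et al., 2012) or less stretch (Chechik et al., 2026). Dalirrooyfard et al. (2022) studied the problem with $n$ given pairs.

Time lower bounds for large stretch were introduced by Abboud et al. (2022) through short cycle removal. They were strengthened by Abboud et al. (2023), Jin & Xu (2023) and Chan & Xu (2024). In the notation of Corollary 1, Abboud et al. (2023) derive $\alpha p+(\alpha+1)q\ge1$ from the 3SUM hypothesis. This is numerically stronger than our bound for very fast queries, but says nothing once $q\ge1/(\alpha+1)$. Our assumption is a different one, and we use neither the 3SUM nor the APSP hypothesis. Lemma 1 below adapts the dense-piece removal of Abboud et al. (2022). The construction that follows it is new.

Fernandez et al. (2020) treated all-pairs spanners in the message passing model. Our communication bound starts from a high-girth graph with a tail at every vertex. Graphs with such tails have been used for 0-extension (Calinescu et al., 2005) and for Steiner point removal (Chen & Tan, 2024; Chandrasekaran et al., 2026). We glue many incomplete copies of the graph along the tails, which makes the bound grow with $n$.

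Our algorithms use the source-restricted clusters of Roditty et al. (2005). Clusters are joined across edges, as in Chechik et al. (2026). The logarithmic gain comes from using many distance scales, an idea of Fakcharoenphol et al. (2003).

## 2. Time Complexity of Pair-Wise Distances

In this section we prove Theorem 1. We first reduce triangle detection to graphs with small codegrees. We then turn such a graph into a distance instance with few terminals and analyze its short paths.

**Notations and Definitions.** Algorithms run on a word RAM and succeed with probability at least $2/3$. The *codegree* of two distinct vertices is their number of common neighbors. A graph is *$(\Delta,c)$-thin* if it is tripartite with given parts $V_0,V_1,V_2$, has $N\le\Delta^c$ vertices, and has degrees at most $\Delta$ and codegrees at most $\sqrt\Delta$. A walk $u_0,u_1,\dots$ is *non-backtracking* if $u_{j+1}\ne u_{j-1}$ for all $j$.

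**Overview.** The goal is to beat time $N\Delta^2$. One can walk around a triangle while remembering only hash values of the last two vertices. If the hashes take $\Delta/D$ values, the graph of all such walks has $O(N\Delta^2/D)$ edges per step. Most of its paths, however, do not come from triangles.

To tell them apart, we change the hash functions on every lap, so that the hash of each fixed vertex moves along a random straight line in a torus. A walk around a triangle meets the same vertex on every lap, and so it moves in a straight line. In a triangle-free graph a walk keeps meeting new vertices, and their independent directions mostly cancel. We show that they cancel for all short paths at once. A coarse grid of terminals in the torus then separates the two cases.

**Reducing the Codegrees.**

**Lemma 1.** *Let $0<\gamma\le1/2$ and $c=\lceil20/\gamma\rceil$. Suppose that for some $\epsilon>0$, triangles in $(\Delta,c)$-thin graphs can be detected in time $\tilde O(N\Delta^{2-\epsilon})$. Then the Sparse Triangle Hypothesis fails for $\gamma$.*

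*Proof.* Let the input have $n$ vertices and degrees at most $\Delta_0=n^\gamma$. Put $\theta=\Delta_0^{0.9}$.

Process the vertices one at a time. For the current vertex $u$, sample each neighbor with probability $C\ln n/\theta$, where $C$ is a large constant. Let $\Gamma(u)$ be the set of vertices $v\ne u$ adjacent to at least $2C\ln n$ sampled neighbors. Computing it takes time $\tilde O(\Delta_0^{1.1})$. By Chernoff bounds, w.h.p. $\Gamma(u)$ contains every vertex of codegree at least $4\theta$ with $u$, and only vertices of codegree at least $\theta$.

If $|\Gamma(u)|<\theta$, store the set and move on. Otherwise let $W$ consist of the neighbors of $u$ and $\lceil\theta\rceil$ members of $\Gamma(u)$. Then $|W|\le2\Delta_0$, and $W$ spans at least $\theta^2/2$ edges. We test whether one of these edges lies in a triangle, distinguishing two kinds of third vertex.

- For each vertex with at most $\Delta_0^{0.7}$ neighbors in $W$, check all pairs of these neighbors. The degrees in $W$ sum to at most $2\Delta_0^2$, so this takes time $\tilde O(\Delta_0^{2.7})$.
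- There are at most $2\Delta_0^{1.3}$ other vertices. They are handled by $O(\Delta_0^{0.3})$ products of square matrices of order $O(\Delta_0)$. Each takes time $O(\Delta_0^{2.4})$ (Coppersmith & Winograd, 1990).

If no triangle is found, delete the edges inside $W$ and process $u$ again. There are at most $n\Delta_0/\theta^2$ deletions, so the total time is $\tilde O(n\Delta_0^{1.9})$. Codegrees never increase. Hence at the end every $v\notin\Gamma(u)\cup\{u\}$ has codegree below $4\theta$ with $u$.

Now color the vertices independently with $g=\lceil\Delta_0^{0.95}\rceil$ colors. For each set of three colors, form the tripartite graph between the three classes. A fixed triangle appears in one of these graphs with probability $1-o(1)$. Together the graphs have $O(ng^2)$ vertices and $O(n\Delta_0g)$ edges. W.h.p. their degrees are at most $\Delta=\lceil4\Delta_0^{0.05}\rceil$. Also, w.h.p. every pair of codegree below $4\theta$ has $O(\log n)$ common neighbors of each color.

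Call $u$ *blocked* in one of these graphs if the graph also contains a member of $\Gamma(u)$. Two vertices of different colors lie together in at most $g$ graphs. They have the same color with probability $1/g$, and then lie together in at most $g^2$ graphs. So the blocked occurrences can be listed in expected time $O(n\theta g)$. Test each of them for a triangle in time $\tilde O(\Delta^2)$, and delete it. The expected total is $\tilde O(n\Delta_0^{1.95})$.

The remaining graphs are $(\Delta,c)$-thin. Run the assumed algorithm $O(\log n)$ times on each and take the majority answer. This takes time $\tilde O(ng^2\Delta^{2-\epsilon})=\tilde O(n\Delta_0^{2-0.05\epsilon})$. Markov's inequality turns the expected time bounds into worst-case ones. □

**The Construction.** Fix $c$, $\alpha$ and $\delta$, and define the constants
$$\mu=6\alpha,\qquad b=4c+14,\qquad\Lambda=4cb^3+3,\qquad\kappa=4\Lambda\mu^2(c+4).$$
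Let $L$ be the least multiple of $\mu$ with $L\ge24\kappa\ln\kappa/\delta$. Then $L\ge8\kappa\ln(2L)$ and $\delta L\ge2\kappa\ln(2\mu)$. Moreover, $L$ is at most $\alpha^2\log\alpha/\delta$ times a factor depending only on $c$. In the rest of this section, hidden constants may depend on $L$.

Let $Q$ be a $(\Delta,c)$-thin graph with nonempty parts, where $\Delta$ is large. Put
$$d=\Big\lceil\frac{\kappa\ln\Delta}{L}\Big\rceil,\quad D=\Delta^{1/(4L)},\quad\mathbb T=\mathbb Z_{2L}^{\,d},\quad R=\Big\lceil\frac{\Delta}{D|\mathbb T|}\Big\rceil,\quad\Sigma=\mathbb T\times[R],\quad r=|\Sigma|.$$
Since $d\le2\kappa\ln\Delta/L$, we have
$$|\mathbb T|\le\Delta^{1/4},\qquad R\ge\Delta^{1/2},\qquad\Delta/D\le r\le2\Delta/D,\qquad(2\mu)^d\le\Delta^\delta.\tag{1}$$
The distance between two points of the torus $\mathbb T$ is the sum of the cyclic distances of their coordinates. The *antipode* $x+(L,\dots,L)$ of a point $x$ is at distance $Ld$ from $x$.

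*Hash functions.* For each vertex $u$ of $Q$, choose $x_u\in\mathbb T$, $\xi_u\in\{-1,1\}^d$ and numbers $y_{u,i}\in[R]$, all uniformly and independently. For $-2\le i\le3L$ and $u\in V_{i\bmod3}$, define
$$h_i(u)=\big(x_u+\lfloor i/3\rfloor\,\xi_u,\ y_{u,i}\big)\in\Sigma.$$

*The core.* The core is an undirected graph with layers $0,\dots,3L$. Layer $t$ has a node $(t,u,\eta,\eta')$ for each $u\in V_{t\bmod3}$ and $\eta,\eta'\in\Sigma$. For $0\le t<3L$, each edge $uu'$ of $Q$ with $u\in V_{t\bmod3}$ and $u'\in V_{(t+1)\bmod3}$, and each $\eta\in\Sigma$, the core has the edge
$$\big(t,\ u,\ h_{t-2}(u'),\ \eta\big)\ \sim\ \big(t+1,\ u',\ \eta,\ h_t(u)\big).\tag{2}$$

*Positions.* We say that the node $(t,u,\eta,\eta')$ *carries* the values $\eta$, $\eta'$, $h_t(u)$, with indices $t-2$, $t-1$, $t$ respectively. Exactly one of these indices is divisible by 3. The torus component of that value is the *position* of the node.

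Going up the edge (2) keeps the values with indices $t-1$ and $t$, and replaces $h_{t-2}(u')$ by $h_{t+1}(u')$. So the position increases by $\xi_{u'}$ if $u'\in V_0$, and is unchanged otherwise.

*Terminals.* Partition $\mathbb T$ into a grid of $(2\mu)^d$ boxes of side $L/\mu$, called *cells*. A cell has diameter at most $Ld/\mu$, and its antipode is again a cell. Create one terminal for each cell. Join every node in layer $0$ or $3L$ to the terminal of the cell containing its position, by a new path with $L$ edges, called a *connector*.

Call the resulting graph $G$. Let $P$ be the set of pairs of terminals of antipodal cells. The graph $G$ can be built in time $\tilde O(N\Delta r)$. Its number of edges satisfies $\Delta\le r^2\le m=O(N\Delta^2/D)$, so (1) gives $|P|\le m^\delta$.

**Lemma 2.** *If $Q$ has a triangle, then some pair of $P$ has distance at most $5L$ in $G$.*

*Proof.* Let $u_t$ be the vertex of the triangle in $V_{t\bmod3}$. Since $u_{t-2}=u_{t+1}$, the nodes $(t,u_t,h_{t-2}(u_{t-2}),h_{t-1}(u_{t-1}))$ for $0\le t\le3L$ form a path. Its ends have positions $x_{u_0}$ and $x_{u_0}+L\xi_{u_0}$, which are antipodal. Add the two connectors. □

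**Short Paths Move Slowly.** The next lemma is the main step.

**Lemma 3.** *If $Q$ has no triangle, then with probability $1-o(1)$ the following holds. For every simple path in the core with at most $L$ edges, the positions of its two ends are at distance at most $Ld/\mu$.*

*Proof.* An *itinerary* is a sequence $(t_0,u_0),\dots,(t_\ell,u_\ell)$ with $\ell\le L$ such that $0\le t_j\le3L$, $u_j\in V_{t_j\bmod3}$, $|t_{j+1}-t_j|=1$, and $u_0,\dots,u_\ell$ is a non-backtracking walk in $Q$. It is determined by the walk and $t_0$. It is *realized* if it lists the first two coordinates of the nodes of a simple path in the core.

By (2), a node with second coordinate $u$ has at most one neighbor for each neighbor of $u$ in $Q$. Hence every simple path with at most $L$ edges has an itinerary.

*Step 1: the probability of being realized.* Take a path realizing an itinerary. Let $j'<j$ be successive indices whose vertices lie in the same part of $Q$. Strictly between them the path stays in two layers $i+1$ and $i+2$, where $i=t_j$ if step $j$ goes down and $i=t_j-3$ if it goes up.

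All these intermediate nodes carry the same value with index $i$. By (2), an edge from one of them to a node $(i,u,\cdot,\cdot)$ or $(i+3,u,\cdot,\cdot)$ forces this value to be $h_i(u)$. Therefore
$$h_i(u_{j'})=h_i(u_j).\tag{3}$$

Suppose the itinerary has $v$ distinct vertices. Condition on all the vectors $\xi_u$, and reveal the variables $x_u,y_{u,\cdot}$ in order of first appearance of $u$. Except for the first vertex of each part, every new vertex must satisfy an equation (3). Its right side is uniform in $\Sigma$ and independent of everything revealed earlier. Thus
$$\Pr[\text{the itinerary is realized}\mid\xi]\le r^{3-v}.\tag{4}$$

*Step 2: counting itineraries.* An index $j\ge1$ is *fresh* if $u_j$ has not appeared before. A fresh index is *costly* if $u_j$ is adjacent in $Q$ to an earlier vertex other than $u_{j-1}$.

There are $O(1)$ ways to specify $\ell$, $t_0$, which indices repeat which earlier ones, and which indices are costly together with an earlier neighbor for each. Given these, $u_0$ has at most $N$ choices, a fresh vertex has at most $\Delta$, and a costly one has at most $\sqrt\Delta$.

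So $O(N\Delta^{v-1-z/2})$ itineraries have $v$ distinct vertices and at least $z$ costly indices. Since $v-1\le L$, the sum of the bounds (4) over all itineraries with at least $z$ costly indices is
$$O\big(Nr^2D^L\Delta^{-z/2}\big)=O\big(\Delta^{c+3-z/2}\big).\tag{5}$$

*Step 3: three likely events.* For an itinerary and $u\in V_0$, let $\lambda_u$ be the number of upward steps arriving at $u$, minus the number of downward steps leaving $u$. Then $\sum_u|\lambda_u|\le L$. A path realizing the itinerary changes its position by $\sum_u\lambda_u\xi_u$. We claim that each of the following events has probability $1-o(1)$.

- (E1) No realized itinerary has more than $2c+6$ costly indices.
- (E2) No two distinct vertices collide under more than $4c$ of the functions $h_i$.
- (E3) Every realized itinerary with $\max_u|\lambda_u|\le\Lambda$ has $\|\sum_u\lambda_u\xi_u\|_1\le Ld/\mu$.

Event (E1) follows from (5) with $z=2c+7$. The $y_{u,i}$ are independent, so (E2) fails with probability $O(N^2R^{-4c-1})=O(\Delta^{-1/2})$.

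For (E3), fix an itinerary with $\max_u|\lambda_u|\le\Lambda$, so that $\sum_u\lambda_u^2\le\Lambda L$. The $\ell_1$ norm of a vector is its largest inner product with one of the $2^d$ sign vectors. Hoeffding's inequality and $L\ge4\Lambda\mu^2$ give
$$\Pr\Big[\big\|\textstyle\sum_u\lambda_u\xi_u\big\|_1>Ld/\mu\Big]\le2^de^{-Ld/(2\Lambda\mu^2)}\le e^{-Ld/(4\Lambda\mu^2)}\le\Delta^{-c-4}.$$
This event depends only on $\xi$, and (4) holds for every value of $\xi$. By (5) with $z=0$, (E3) fails with probability $O(1/\Delta)$.

It remains to show that (E1) and (E2) force $|\lambda_u|\le\Lambda$ in every realized itinerary. Fix such an itinerary and a simple path realizing it.

*Step 4: the walk uses at most $b$ distinct edges at any vertex $u$.* Discard the part before the first occurrence of $u$. This loses at most one edge at $u$. What remains is a realized itinerary starting at $u$, and by (E1) it has $z\le2c+6$ costly indices.

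Each neighbor of $u$ in it first appears at some fresh index $j$. If $u_{j-1}\ne u$, then $j$ is costly, so there are at most $z$ such neighbors.

Now let $j<j'$ be two fresh indices with $u_{j-1}=u_{j'-1}=u$. The index $j'-1$ is not fresh. Hence some $i$ with $j\le i\le j'-2$ is fresh while $i+1$ is not. The vertex $u_{i+1}$ appeared before $u_i$ and differs from $u_{i-1}$, so $i$ is costly. Thus at most $z+1$ fresh indices directly follow an occurrence of $u$. Altogether at most $2z+2\le b$ edges at $u$ are used.

*Step 5: bounding $\lambda_u$.* Return to the whole itinerary, and let $u\in V_0$. Each occurrence $u_j=u$ contributes $-1$, $0$ or $1$ to $\lambda_u$. An interior occurrence contributes $0$ if $t_{j-1}=t_{j+1}$. Setting aside the indices $0$, $\ell-1$ and $\ell$, it suffices to count the indices $1\le j\le\ell-2$ with $u_j=u$ and $t_{j-1}\ne t_{j+1}$.

By Step 4, the walk $(u_{j-1},u_j,u_{j+1},u_{j+2})$ has at most $b^3$ possible values. Fix one. Its first three vertices lie in three different parts, so $u_{j+2}$ shares its part with $u_{j-1}$ or with $u_j$. It differs from $u_j$ because the walk does not backtrack. It differs from $u_{j-1}$ because $Q$ has no triangle.

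Equation (3) at index $j+2$ is therefore a collision of two fixed, distinct vertices under some $h_i$. The difference $i-t_j$ is determined by the fixed walk. By (E2), $t_j$ has at most $4c$ possible values.

Finally, the $j$-th node of the path has one neighbor on the path above it and one below it. By (2), the node is determined by $t_j,u_{j-1},u_j,u_{j+1}$. The path is simple, so each choice of the four-vertex walk and of $t_j$ occurs at most once. Hence $|\lambda_u|\le4cb^3+3=\Lambda$, and (E3) completes the proof. □

*Proof.* (Theorem 1) Let $c=\lceil20/\gamma\rceil$. Suppose that $Q$ has no triangle and that the conclusion of Lemma 3 holds. We claim that every pair of $P$ has distance more than $5\alpha L$.

Otherwise, take a simple path of length at most $5\alpha L$ between such a pair. Say it visits the core $f$ times. Its connectors use $2fL$ edges, so its core portions can be cut into at most $(5\alpha-2f)+f$ pieces with at most $L$ edges each. Each piece moves the position by at most $Ld/\mu$.

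Each of the $f-1$ passages through an intermediate terminal stays within one cell. The last position lies in the same cell as the antipode of the first. The triangle inequality gives
$$Ld\le\big((5\alpha-f)+(f-1)+1\big)\frac{Ld}{\mu}=\frac56Ld,$$
which is a contradiction.

With Lemma 2, this shows that $\alpha$-estimates for $P$ detect a triangle: answer yes exactly when some estimate is at most $5\alpha L$.

To make $G$ connected, join a new root to every vertex by a path with $5\alpha L$ edges. To make it sparse, subdivide every edge once and double the threshold. We still have $m=O(N\Delta^2/D)=O(\Delta^{c+2})$.

Let $\epsilon=1/(8L(c+2))$, so that $m^\epsilon=O(\sqrt D)$. An algorithm with running time $O(m^{1+\epsilon})$ would detect triangles in thin graphs in time
$$\tilde O\big(N\Delta^2/\sqrt D\big)=\tilde O\big(N\Delta^{2-1/(8L)}\big).$$
By Lemma 1 this contradicts the hypothesis. The bound on $L$ gives $\epsilon\ge c_0\delta/(\alpha^2\log\alpha)$, with $c_0$ depending only on $\gamma$. □

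## 3. Communication Complexity of Pair-Wise Spanners

In this section we prove Theorem 2. A spanner gives the coordinator $\alpha$-estimates, so it suffices to treat estimates. Protocols may use public coins and any number of rounds, and may err with probability $1/3$.

**Set Disjointness.** The following lemma is a standard application of symmetrization (Phillips et al., 2012; Woodruff & Zhang, 2017). We include its short proof.

**Lemma 4.** *Suppose site 1 holds $Y\subseteq[U]$ and site $i$ holds $X_i\subseteq[U]$ for $2\le i\le s$. Deciding whether $Y$ meets $X_2\cup\dots\cup X_s$ needs $\Omega(sU)$ bits.*

*Proof.* We may assume $U\equiv3\pmod4$. For $e\in\{0,1\}$, let $\nu_e$ be uniform on the pairs of $(U+1)/4$-element sets with exactly $e$ common elements. Razborov (1992) showed that, for some constant $\epsilon_0>0$, deterministic two-party protocols for disjointness with error at most $\epsilon_0$ under $\frac34\nu_0+\frac14\nu_1$ need $\Omega(U)$ bits.

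Take an $s$-site protocol of cost $C$, with its error reduced to $\epsilon_0/2$. Draw the $X_i$ independently given $Y$, with each $(X_i,Y)$ distributed as $\nu_0$. Some site $i\ge2$ then exchanges at most $C/(s-1)$ bits in expectation.

Let Alice simulate this site. Bob holds $Y$, samples the other sets as above, and simulates everyone else. If they exceed $2C/(\epsilon_0(s-1))$ bits, they stop and answer that the sets meet. The error is at most $\epsilon_0$ under $\nu_0$, by Markov's inequality, and at most $\epsilon_0/2$ under $\nu_1$. Fixing the coins gives $C=\Omega(sU)$. □

**One Pair.** Let $(u,v)\in P$, and identify $[U]$ with $\lfloor n/2\rfloor$ other vertices. Site 1 joins $u$ to $Y$, and site $i$ joins $X_i$ to $v$. The distance from $u$ to $v$ is finite exactly when the sets meet, so $\Omega(sn)$ bits are needed.

To avoid duplicates, site $i$ instead joins $X_i$ to its own private neighbor of $v$. Using $\min\{s,\lfloor n/4\rfloor\}$ sites, this gives $\Omega(sn)$ bits for $s\le n$. From now on we may assume that $\tau$ exceeds a constant depending on $\alpha$.

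**Many Pairs.** Put $g=4\alpha(\alpha+1)$ and $x=\lfloor\sqrt{\tau/8}\rfloor$. There is a graph $X$ with $x$ vertices, $\Omega(x^{1+1/g})$ edges and no cycle of length at most $g$, by the deletion argument of Erdős (1959).

As long as $X$ has a cycle, it has a path with $2\alpha$ edges. Removing such paths greedily gives a family $\mathcal L$ of $\Omega(x^{1+1/g})$ edge-disjoint paths, which we call *lines*. Number the edges of each line from 1 to $2\alpha$.

A maximal matching of $P$ has at least $\tau/2$ pairs, and $|\mathcal L|\le\tau/8$. Assign a different matching pair $(u_\ell,v_\ell)$ to each line $\ell$. Let $J=\lfloor n/(2\alpha x)\rfloor$. The remaining vertices suffice for the following fixed edges, which site 1 holds.

- Each $w\in V(X)$ has a *hub* $t_w$ and *copies* $(w,j)$ for $j\in[J]$. Each copy is joined to its hub by a new path with $\alpha$ edges.
- For each line $\ell$, the vertices $u_\ell$ and $v_\ell$ are attached as leaves to the hubs of the two ends of $\ell$.

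The universe is $[J]\times\mathcal L$. For each $(j,\ell)\in Y$, site 1 adds the even edges of $\ell$ in copy $j$. For each $(j,\ell)\in X_i$, site $i$ adds the odd edges of $\ell$ in copy $j$.

**Lemma 5.** *If some $(j,\ell)$ lies in both $Y$ and $\bigcup_iX_i$, then $\mathrm{dist}(u_\ell,v_\ell)\le4\alpha+2$. If there is no such element, then $\mathrm{dist}(u_\ell,v_\ell)>\alpha(4\alpha+2)$ for every line $\ell$.*

*Proof.* In the first case copy $j$ contains all of $\ell$, which gives a path of length $2+2\alpha+2\alpha$.

In the second case, suppose that a simple path with fewer than $2\alpha(2\alpha+1)$ edges joins the hubs of the ends of $\ell$. Its edges inside copies project to a walk in $X$ between the ends of $\ell$. This walk and $\ell$ together have fewer than $g$ edges, so their union is a tree. In particular, the walk covers every edge of $\ell$.

Each stay of the path in one copy projects to a simple path in this tree, and so meets $\ell$ in a subpath. Every copy lacks either all odd or all even edges of $\ell$. Hence one stay covers at most one edge of $\ell$.

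There are thus at least $2\alpha$ stays that contain an edge. Each costs at least $2\alpha+1$ edges, including the paths from and to the hubs. This contradicts the assumed length. Adding the two leaf edges gives the strict inequality. □

*Proof.* (Theorem 2) By Lemma 5, $\alpha$-estimates decide the problem of Lemma 4 with
$$U=J|\mathcal L|=\Omega(nx^{1/g})=\Omega\big(n\tau^{1/(12\alpha^2)}\big),$$
where we used $2g\le12\alpha^2$. This proves the bound with duplication.

If only sites 1 and 2 receive edges, there are no duplicates, and $\Omega(U)$ bits are still needed. Together with the bound for one pair, this proves the second statement. □

**Discussions.** Let each site subdivide each of its edges by a private new vertex. All distances between original vertices double, and no edge is duplicated. The boundary $B$ and the set $T$ of all $u_\ell,v_\ell$ lie among the original vertices. So even without duplication, constant-stretch terminal distances can cost $\Omega(s|T\cup B|\cdot|T|^{1/(12\alpha^2)})$ bits. The $\tilde O(s|T\cup B|)$ bound of Zhu et al. (2021) for resistances thus has no analogue for distances.

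## 4. Algorithms for Few Pairs

In this section we prove Theorem 3. We describe one structure and then implement it in each model. Here edges may have small positive integer lengths, and $\mathrm{dist}$ is the distance in the input graph.

**Notations.** Let $S$ be a set of $k$ sources. Put $h=\lfloor a\ln a\rfloor+1$, so that $1/h\le\beta$. Let $A_0=S$. For $1\le i<h$, obtain $A_i$ by keeping each member of $A_{i-1}$ with probability $k^{-1/h}$, and let $A_h=\emptyset$. Write $r_i(x)=\mathrm{dist}(x,A_i)$, which is infinite if $A_i$ is empty.

The *cluster* of $w\in A_i\setminus A_{i+1}$ and the *bunch* of $x\in V$ are
$$C(w)=\{x:\mathrm{dist}(w,x)<r_{i+1}(x)\},\qquad\mathcal B(x)=\{w:x\in C(w)\}.$$
We use two facts from Thorup & Zwick (2005) and Roditty et al. (2005). First, w.h.p. every bunch has size $\tilde O(k^{1/h})$. Second, $C(w)$ contains all shortest paths from $w$ to its members. It is therefore found by a Dijkstra search that never leaves it.

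> **Algorithm 1** *BridgedClusters*
>
> 1. Compute all $r_i(x)$ and a shortest-path tree of each cluster.
> 2. For each ordered pair $w,w'\in S$, find an edge $xy$ with $x\in C(w)$ and $y\in C(w')$ that minimizes $\mathrm{dist}(w,x)+\mathrm{length}(xy)+\mathrm{dist}(y,w')$, if one exists. Call it a *bridge*.
> 3. Let $F$ be the graph on $S$ with these minima as edge lengths. Let $H$ be the union of the trees and the bridges.
> 4. For $u\in S$ and $v\in V$, define $\mathrm{est}(u,v)=\min_{w\in\mathcal B(v)}\big(\mathrm{dist}_F(u,w)+\mathrm{dist}(w,v)\big)$.

**Lemma 6.** *For all $u\in S$ and $v\in V$,*
$$\mathrm{dist}(u,v)\le\mathrm{dist}_H(u,v)\le\mathrm{est}(u,v)\le(6a+1)\,\mathrm{dist}(u,v).$$

*Proof.* A finite estimate is the length of a walk in $H$, which gives the first two inequalities. For the third, let $\pi$ be a shortest path from $u$ to $v$, of length $\ell$.

For $x\in\pi$, take the least $i$ with $r_{i+1}(x)>(1+1/a)r_i(x)$. It exists because $r_0(x)\le\ell$ and $r_h(x)=\infty$. Let $\rho(x)=r_i(x)$, and let $p(x)$ be a member of $A_i$ nearest to $x$. Then
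$$\rho(x)\le(1+1/a)^{h-1}\ell\le a\ell.$$
If $\mathrm{dist}(x,y)\le\rho(x)/(2a)$, then
$$\mathrm{dist}(p(x),y)\le\Big(1+\frac1{2a}\Big)\rho(x)<r_{i+1}(y),$$
so $y\in C(p(x))$.

Put $x_1=u$, and note that $p(x_1)=u$. Given $x_j$, let $y_j$ be the last vertex of $\pi$ within distance $\rho(x_j)/(2a)$ of $x_j$. If $y_j\ne v$, let $x_{j+1}$ be its successor on $\pi$. The process ends with $y_f=v$ for some $f$.

For $j<f$, the edge $y_jx_{j+1}$ is a candidate bridge for $p(x_j)$ and $p(x_{j+1})$. Hence
$$\mathrm{dist}_F\big(p(x_j),p(x_{j+1})\big)\le\rho(x_j)+\mathrm{dist}(x_j,x_{j+1})+\rho(x_{j+1}).$$
Also $\rho(x_j)<2a\cdot\mathrm{dist}(x_j,x_{j+1})$ for $j<f$. Since $p(x_f)\in\mathcal B(v)$, summing gives
$$\mathrm{est}(u,v)\le\ell+2\sum_{j\le f}\rho(x_j)\le\ell+4a\ell+2a\ell.\qquad\square$$

*Proof.* (Theorem 3) **(a)** Let $S$ contain one vertex of each pair. Step 1 takes time $\tilde O(mk^{1/h})$. In Step 2, scan $\mathcal B(x)\times\mathcal B(y)$ for each edge $xy$, in total time $\tilde O(mk^{2/h})$. All distances in $F$ are computed in time $O(k^3)$, and each estimate then takes time $O(k)$.

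**(b)** Sample each edge with probability $m^{-q}$, and let $S$ be the set of ends of the sampled edges. W.h.p. $k=\tilde O(m^{1-q})$, so $k^3=\tilde O(m)$. Preprocess as in (a).

For a query $(u,v)$, run a breadth-first search from $u$ in a fixed order. Stop when $v$ or a vertex $w\in S$ leaves the queue. No scanned edge was sampled, so w.h.p. only $\tilde O(m^q)$ edges are scanned. If the search stops at $v$, the distance is known exactly. Otherwise $\mathrm{dist}(u,w)\le\mathrm{dist}(u,v)$, and $\mathrm{dist}(u,w)+\mathrm{est}(w,v)$ has stretch at most $1+2(6a+1)$.

**(c)** Let $S$ be a smallest hitting set of $P$, so that $k=\tau$. Suppose that every edge held by a site has both ends in a publicly known set $Z$. The coordinator may hold arbitrary further edges.

The coordinator runs each Dijkstra search of Step 1, beginning with those that compute the $r_i$. Whenever it settles a vertex of $Z$, it announces the vertex and its distance. Each site replies with its best edge to an unsettled vertex that the search may enter. The sites can do this because they have learned $r_i$ on $Z$.

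Afterwards the sites know the bunches of all vertices of $Z$, with distances. Each site sends its best bridge for every pair of sources. The total cost is
$$\tilde O\big(s|Z|\tau^{1/h}+s\tau^2\big).\tag{6}$$
Taking $Z=V$ and using $\tau^2\le n$ proves the first claim.

Without duplication, we first shrink $Z$. Put each vertex in $Z$ with probability $\min\{1,C\ln n/s\}$ for a large constant $C$. Each site reports, for every vertex, one neighbor in $Z$ if it has one. The coordinator assigns to each $v$ a center $z(v)\in Z$ equal or adjacent to $v$, where possible, and announces the assignment. W.h.p. every vertex without a center has degree at most $s$. The sites send all edges at such vertices to the coordinator. Since no edge is duplicated, these steps cost $\tilde O(sn)$ bits.

Each site replaces every other edge $vw$ by an edge $z(v)z(w)$ of length 3. The coordinator keeps the edges it received and the edges from vertices to their centers. In this new graph, distances do not decrease and grow by a factor of at most 5.

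Run the protocol above on the new graph. As $|Z|=\tilde O(1+n/s)$, the cost (6) is $\tilde O(n\tau^{1/h}+sn)$. Finally, expand each chosen edge of length 3 into original edges, with one request to the site that holds it. The stretch is at most $5(6a+1)$. □

## 5. Conclusion and Future Work

We have shown that no constant stretch makes terminal distances as cheap as terminal resistances. The overhead is polynomial in the number of terminals, unconditionally for communication and under the Sparse Triangle Hypothesis for time. Under the same hypothesis, almost linear preprocessing cannot make constant-stretch queries polynomially faster than a graph search.

The exact exponent remains open. It lies between about $1/\alpha^2$ and $1/(\alpha\log\alpha)$. In our time bound, the square comes from the Gaussian tail in Lemma 3, so improving it seems to need a different geometry. It would also be interesting to base Theorem 1 on the all-edges version of the triangle problem, which is a weaker assumption.
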